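# Sharp bounds on the cost of an unknown exit time in discounted mean-variance portfolio selection with jumps

Claude

*Autonomous unpublished manuscript*

Dear editor,

Markowitz [1] posed the mean-variance problem for one period. Li and Ng [2] and Zhou and Li [3] solved its dynamic versions, and Lim [4, 5] allowed random parameters and jumps. Yu [6] and Lv et al. [7] brought random exit times into the continuous-time problem. Wang and Wu [8] combined these with jumps, expressed the efficient frontier through a stochastic Riccati equation, and illustrated the effect of exit risk for constant parameters.

These results leave open how much the uncertainty of the horizon can cost. For deterministic parameters, Blanchet-Scalliet et al. [9] found that an independent exit time does not change the optimal power utility portfolio. For random parameters, Larsen and Yu [10] showed that leaving a fixed-horizon optimizer early can be arbitrarily harmful. We know of no earlier sharp bound for the loss of an investor who plans optimally for the exit in the model of [8].

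This letter determines that worst-case loss when wealth is measured in units of the bond. The parameters are bounded and driven by a Brownian motion $W$. The answer depends on the largest share $\kappa$ of return variance due to $W$, and it changes at one half.

- If $\kappa<1/2$, for instance when jumps carry more than half of the variance, the fixed-horizon frontiers give sharp two-sided bounds on the random-horizon frontier. Not knowing the horizon costs at most a power of a logarithm in the Sharpe ratio, and we find the exact worst-case curve.
- If $\kappa\ge1/2$, the Sharpe ratio can be arbitrarily close to zero, however large it is for an investor who knows her horizon.

The same bounds hold for power utility with risk aversion above one, in every semimartingale market that has a supermartingale deflator.

The exponent $1-2\kappa$ below is known from fixed-horizon distortion formulas [11, 12], and Frei and Schweizer [13] used such formulas as bounds under stochastic correlation. The comparison with an informed investor is modelled on the prophet regions of optimal stopping [14]. Theorem 4 resembles the integral test of [15], which concerns a different benchmark. The new step is to distort the law of the exit time by the same exponent and use it to average fixed-horizon portfolios.

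**Formulation.** Fix $T>0$ and a filtration $\mathbb G$ with the usual conditions and trivial $\mathcal G_0$. Let $(W,B)$ be a multidimensional $\mathbb G$-Brownian motion, and let $\mathbb F$ be the augmented filtration of $W$. Let $N$ be a vector of counting processes without common jumps, with $\mathbb G$-intensity $\lambda$. Put $M=N-\int\lambda\,dt$ and $D=\operatorname{diag}\lambda$. The discounted returns satisfy

$$dR=b\,dt+\sigma\,dW+\bar\sigma\,dB+\theta\,dM. \tag{1}$$

**Assumption 1.** The processes $b,\sigma,\bar\sigma,\theta,\lambda$ are bounded and $\mathbb F$-predictable, and $\Sigma=\sigma\sigma'+\bar\sigma\bar\sigma'+\theta D\theta'$ is uniformly positive definite.

**Assumption 2.** For a constant $\kappa\in[0,1]$,

$$\sigma\sigma'\le\kappa\Sigma,\qquad\text{or equivalently}\qquad\sigma'\Sigma^{-1}\sigma\le\kappa I. \tag{2}$$

We write $\mathcal M_\kappa$ for the class of these markets and put $\alpha=1-2\kappa$. Assumption 2 always holds with $\kappa=1$. For $\bar\sigma=0$ and zero interest, this is the model of [8], whose Riccati equation is also posed in $\mathbb F$. We do not treat undiscounted wealth with nonzero interest.

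Let $F$ be an $\mathbb F$-adapted, nondecreasing, right-continuous process with values in $[0,1]$. Let $U$ be uniform on $(0,1)$ and independent of $\mathcal G_T$. The exit time is

$$\tau=\tau_U,\qquad \tau_v=\inf\{t:F(t)\ge v\}\wedge T. \tag{3}$$

Thus $\mathbf P(\tau\le t\mid\mathcal G_t)=F(t)$ for $t<T$. If $F$ is deterministic, we call $\tau$ *independent* and denote its law by $\mu$. We call it *regular* if, in addition, $\mu$ has a bounded density on $[0,T)$ and an atom at $T$. Regular exit times satisfy the assumptions of [8].

A portfolio $\pi$ is admissible if it is $\mathbb G$-predictable and $\mathbb E\int_0^T|\pi|^2dt<\infty$. Define

$$X(t)=1+\int_0^t\pi'dR,\qquad V(\tau)=\inf_\pi\mathbb E X(\tau)^2, \tag{4}$$

and define $V$ in the same way at deterministic times and stopping times. Let $S$ be the maximal Sharpe ratio of a gain $g=\int_0^\tau\pi'dR$. Gains form a linear space, and $\min_c\mathbb E(1-cg)^2=\operatorname{Var}g/\mathbb Eg^2$ for $g\ne0$. Hence the frontier for initial wealth $x_0$ and target mean $z\ne x_0$ is given by

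$$V(\tau)=\frac1{1+S^2},\qquad \inf\operatorname{Var}=\frac{(z-x_0)^2}{S^2}. \tag{5}$$

An *informed* investor learns $U$ at time $0$. If $\tau$ is independent, she knows her exit date. In general she knows her exit rule but not the future of the market. Her value and Sharpe ratio are given by

$$V_I=\int_0^1V(\tau_v)\,dv=\frac1{1+S_I^2}. \tag{6}$$

**Related BSDEs.** We use the Riccati equation in logarithmic form, with generator

$$f(t,z)=(b+\sigma z)'\Sigma^{-1}(b+\sigma z)-\tfrac12|z|^2 .$$

The following verification lemma is standard. All proofs are in the appendices.

**Lemma 1.** *Let Assumption 1 hold and let $\varsigma\le\varsigma'\le T$ be $\mathbb F$-stopping times. Suppose that $Y$ is bounded and $\mathbb F$-adapted on $[\varsigma,\varsigma']$, and satisfies $dY=(f(t,Z)-\nu)dt+Z'dW$ there with $\nu\ge0$. Put $\varphi=-\Sigma^{-1}(b+\sigma Z)$. From any $X(\varsigma)\in L^2(\mathcal G_\varsigma)$, the feedback $\pi=X_-\varphi$ is admissible on this interval, and*

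$$\mathbb E\big[e^{Y(\varsigma')}X(\varsigma')^2\mid\mathcal G_\varsigma\big]\le e^{Y(\varsigma)}X(\varsigma)^2 .$$

*If $\nu=0$, every admissible portfolio satisfies the reverse inequality.*

Kobylanski [16] proved that a Brownian backward stochastic differential equation (BSDE) has a bounded solution if its terminal value is bounded and its generator is continuous in $z$ and bounded by $C(1+|z|^2)$. Thus, for each $\mathbb F$-stopping time $\varsigma\le T$, we can solve

$$dY^\varsigma=1_{\{t\le\varsigma\}}f(t,Z^\varsigma)\,dt+(Z^\varsigma)'dW,\qquad Y^\varsigma(T)=0. \tag{7}$$

Then $L^\varsigma=e^{Y^\varsigma}$ equals $1$ on $[\varsigma,T]$. It is the opportunity process of [17]. By Lemma 1, $L^\varsigma(\varrho)$ is the minimum of $\mathbb E[X(\varsigma)^2\mid\mathcal G_\varrho]$ given $X(\varrho)=1$. The minimum is attained by the feedback $\varphi^\varsigma=-\Sigma^{-1}(b+\sigma Z^\varsigma)$. Since one may stop trading at any time,

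$$V(\varsigma)=L^\varsigma(0),\qquad 1\ge L^\varsigma(\varrho)\ge L^{\varsigma'}(\varrho) \tag{8}$$

for $\mathbb F$-stopping times $\varrho\le\varsigma\le\varsigma'$.

**Bounds on the efficient frontier.** Our main estimate involves only problems with a known horizon.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\kappa<1/2$. For every exit time (3),*

$$\int_0^1V(\tau_v)\,dv\ \le\ V(\tau)\ \le\ \overline V:=\Big(\int_0^1V(\tau_v)^\alpha\,d(v^\alpha)\Big)^{1/\alpha}. \tag{9}$$

The bounds do not involve $T$, the dimensions or the size of the parameters. For independent $\tau$, the layer-cake formula gives

$$\overline V^{\,\alpha}=\int_0^1\mu\{t:V(t)^\alpha>s\}^\alpha\,ds. \tag{10}$$

When there are finitely many possible exits, the upper bound comes with an explicit portfolio. Let $0=v_0<\dots<v_n=1$, let $\tau_v=\varsigma_k$ on $(v_{k-1},v_k]$, and put $\varsigma_0=0$. On $(\varsigma_{j-1},\varsigma_j]$ use

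$$\pi=X_-\sum_{k\ge j}\omega_k\varphi^{\varsigma_k},\qquad
\omega_k=\frac{c_{jk}(L^{\varsigma_k})^\alpha}{\sum_{i\ge j}c_{ji}(L^{\varsigma_i})^\alpha}, \tag{11}$$

where $c_{jk}=(v_k-v_{j-1})^\alpha-(v_{k-1}-v_{j-1})^\alpha$. This average satisfies $\mathbb EX(\tau)^2\le\overline V$.

Under Assumption 1, the function $t\mapsto V(t)$ is positive, nonincreasing and Lipschitz (Appendix A). For every such function, the next theorem shows that (9) cannot be improved.

**Theorem 2.** *Let $L:[0,T]\to(0,1]$ be nonincreasing and Lipschitz with $L(0)=1$. Let $\tau$ be independent with law $\mu$ on $(0,T]$. Consider the markets in $\mathcal M_\kappa$ with $V(t)=L(t)$ for all $t$. The minimum of $V(\tau)$ over them is $\int L\,d\mu$. Moreover:*

*(i) If $\kappa<1/2$, the supremum of $V(\tau)$ is $\overline V$.*

*(ii) If $\kappa\ge1/2$ and $\mu$ is absolutely continuous on $[0,T)$, the supremum is $L(t_0)$, where $t_0=\min\operatorname{supp}\mu$.*

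*It suffices to use one stock with $\bar\sigma=0$, constant $\sigma,\theta,\lambda$, and $\sigma^2=\kappa\Sigma$.*

In case (ii) with $t_0=0$, a market can have the same frontier as a given Black–Scholes market at every fixed horizon, and yet offer almost nothing at the random horizon.

**Cost of the random horizon.** We next compare the two investors directly. There is a unique $y\ge0$ with $V_I=(1+y)e^{-y}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\kappa<1/2$. For every exit time (3),*

$$V_I=(1+y)e^{-y}\quad\Longrightarrow\quad V(\tau)\le(1+\alpha y)^{1/\alpha}e^{-y}. \tag{12}$$

*For each $y\ge0$, the right side is the supremum of $V(\tau)$ over markets in $\mathcal M_\kappa$ and regular exit times with this $V_I$. For $\kappa\ge1/2$, that supremum is $1$.*

For $\kappa<1/2$, the worst Sharpe ratio $S_{\min}$ compatible with $S_I$ therefore satisfies

$$S_{\min}\sim\sqrt{1-2\kappa}\;S_I\quad(S_I\to0),\qquad
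S_{\min}\sim\frac{\alpha^{-1/(2\alpha)}\,S_I}{(2\log S_I)^{\kappa/(1-2\kappa)}}\quad(S_I\to\infty).$$

**Horizon-free portfolios.** An investor may not even know the law of her exit time. She then wants one portfolio that is nearly efficient at every date.

**Theorem 4.** *Let $0<\kappa<1/2$. Let $\psi:[0,1]\to[0,\infty)$ be continuous and convex with $\psi(0)=0$. The following are equivalent.*

*(i) Every market in $\mathcal M_\kappa$ has an admissible portfolio with $\mathbb EX(t)^2\le\psi(V(t)^\alpha)$ for all $t\in[0,T]$.*

*(ii) $\displaystyle\int_0^1\psi'(s)^{-\alpha/(1-\alpha)}\,ds\le1$.*

*In particular, for $q\ge0$, the guarantee*

$$\mathbb EX(t)^2\le C\,V(t)\log^q\frac e{V(t)}\qquad\text{for all }t$$

*can be met throughout $\mathcal M_\kappa$ with one constant $C$ if and only if $q>2\kappa/(1-2\kappa)$.*

**Jumps that carry news.** Under Assumption 1, the jumps say nothing about future parameters. By Theorem 3, Brownian noise that does carry such news may account for any share of the variance below one half. For jumps that carry news, no positive share is safe.

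**Proposition 1.** *Let $\kappa,\varepsilon\in(0,1)$. There are a one-stock market (1) and a regular exit time with $V_I\le2\varepsilon$ and $V(\tau)\ge1-\varepsilon$. In this market $\sigma=0$, the coefficients $\bar\sigma,\theta,\lambda$ are constant with $\theta^2\lambda=\kappa\Sigma$, and $b$ is bounded and predictable for the filtration of $N$.*

**Power utility.** For power utility, the restrictions on the market can be dropped. Let the discounted prices be any $\mathbb G$-semimartingale. Let $\mathcal X$ be the set of self-financing wealth processes with $X(0)=1$ and $X,X_->0$.

**Assumption 3.** There is a strictly positive càdlàg process $H$ such that $HX$ is a supermartingale for all $X\in\mathcal X$.

This is the weak no-arbitrage condition studied in [18].

**Theorem 5.** *Let Assumption 3 hold, and allow $F$ in (3) to be $\mathbb G$-adapted. For $\gamma>1$, redefine*

$$V(\tau)=\inf_{X\in\mathcal X}\mathbb EX(\tau)^{1-\gamma},\qquad V_I=\int_0^1V(\tau_v)\,dv,\qquad\alpha=1/\gamma .$$

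*Then (9) and (12) hold. They are sharp, in the sense of Theorems 2(i) and 3, among complete one-stock Brownian markets with bounded parameters.*

The certainty equivalent is $V^{-1/(\gamma-1)}$. If the informed investor's certainty equivalent $C_I$ is large, the worst case for the uninformed investor is thus of order $C_I/\log C_I$.

To illustrate Theorem 3, take $S_I=1$, so that $y\approx1.678$.

| $\kappa$ | 0 | 0.1 | 0.25 | 0.4 | 0.49 | $\ge0.5$ |
|---|---|---|---|---|---|---|
| $S_{\min}$ | 1 | 0.92 | 0.76 | 0.51 | 0.17 | 0 |

An investor with a known horizon bets on news about future opportunities, because she will have time to recover in the states where she loses. An early exit removes that time. Noise that carries no news makes such bets expensive, and so limits how much of the fixed-horizon frontier can rest on them.

## Appendix A. Proof of Lemma 1

For admissible $\pi$ we have $\mathbb E\sup_tX(t)^2<\infty$, and the local martingale part of $X^2$ is a martingale. Choose a constant $c\ge2b'\Sigma^{-1}b$. The drift of $e^{ct}X^2$ is

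$$e^{ct}(cX^2+2X\pi'b+\pi'\Sigma\pi)\ge\tfrac12e^{ct}\pi'\Sigma\pi .$$

Hence

$$\mathbb E\int_\varsigma^{\varsigma'}|\pi|^2dt\le C\,\mathbb EX(\varsigma')^2 \tag{A1}$$

for all $\mathbb G$-stopping times $\varsigma\le\varsigma'\le T$. It also follows that $V(t')\ge e^{-c(t'-t)}V(t)$ for $t\le t'$. With (8), this shows that $V$ is positive and Lipschitz.

By Itô's formula, the drift of $e^YX^2$ is

$$e^Y\big[(\pi-X_-\varphi)'\Sigma(\pi-X_-\varphi)-\nu X_-^2\big].$$

Under the feedback, $X$ is a stochastic exponential and $e^YX^2$ is a nonnegative local supermartingale, hence a supermartingale. This gives the stated inequality and bounds $\mathbb EX(\varrho)^2$ uniformly over stopping times. Applying (A1) along a localizing sequence proves admissibility.

If $\nu=0$ and $\pi$ is admissible, then $e^YX^2$ is a local submartingale dominated by $C\sup X^2$. It is therefore a submartingale. ∎

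## Appendix B. Proof of Theorem 1

The lower bound follows from $\mathbb EX(\tau)^2=\int_0^1\mathbb EX(\tau_v)^2dv$. For the upper bound we begin in the setting of (11). Put $m_j=v_j-v_{j-1}$ and

$$\Phi_j(l)=\Big(\sum_{k\ge j}c_{jk}l_k^\alpha\Big)^{1/\alpha},\qquad\Phi_{n+1}=0 .$$

*Step 1: an inequality for the exit dates.* We claim that

$$1=l_j\ge l_{j+1}\ge\dots\ge l_n\ge0\quad\Longrightarrow\quad\Phi_j(l)\ge m_j+\Phi_{j+1}(l). \tag{B1}$$

Set $l_{n+1}=0$. The numbers $q_k=l_k^\alpha-l_{k+1}^\alpha$, $k\ge j$, form a probability vector. Summation by parts gives

$$\Phi_j^\alpha=\sum_{k\ge j}q_k\,(m_j+v_k-v_j)^\alpha,\qquad\Phi_{j+1}^\alpha=\sum_{k\ge j}q_k\,(v_k-v_j)^\alpha .$$

So (B1) is the reverse Minkowski inequality for $0<\alpha\le1$.

*Step 2: between exit dates.* On $[\varsigma_{j-1},\varsigma_j]$ put $p_j=\Phi_j(L^{\varsigma_j},\dots,L^{\varsigma_n})$ and $Y=\log p_j$. This process is bounded. Write $Z^k=Z^{\varsigma_k}$ and $\bar Z=\sum_{k\ge j}\omega_kZ^k$. By (7) and Itô's formula,

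$$dY=\sum_{k\ge j}\omega_k\Big(f(t,Z^k)+\frac\alpha2|Z^k-\bar Z|^2\Big)dt+\bar Z'dW .$$

The function $f$ is quadratic in $z$. By (2), its second-order part satisfies

$$z'\big(\sigma'\Sigma^{-1}\sigma-\tfrac12I\big)z\le-\tfrac\alpha2|z|^2 .$$

Expanding $f$ around $\bar Z$ shows that the drift of $Y$ is at most $f(t,\bar Z)$. Lemma 1 applies, and its feedback is exactly (11).

At $\varsigma_j$, the hypothesis of (B1) holds by (8). With $p_{n+1}=0$, we obtain

$$\mathbb E\big[p_j(\varsigma_{j-1})X(\varsigma_{j-1})^2\big]\ge m_j\,\mathbb EX(\varsigma_j)^2+\mathbb E\big[p_{j+1}(\varsigma_j)X(\varsigma_j)^2\big].$$

Summing over $j$ gives $\mathbb EX(\tau)^2\le p_1(0)=\overline V$.

*Step 3: general exit times.* Put $\tau^n=\tau_{\lceil nU\rceil/n}\ge\tau$. The map $v\mapsto\tau_v$ is monotone and independent of $U$, so $\tau^n\to\tau$ almost surely. By (8) and Step 2, there are portfolios $\pi^n$ with $\mathbb EX^n(\tau^n)^2\le\overline V$.

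Suppose first that $F\le1-\varepsilon$. Then $\tau^n=T$ on $\{U>1-\varepsilon\}$, so $\varepsilon\,\mathbb EX^n(T)^2\le1$. By (A1), a subsequence of $\pi^n$ converges weakly in $L^2$ to an admissible $\pi$. Along it, $\pi^n1_{[0,\tau^n]}$ converges weakly to $\pi1_{[0,\tau]}$.

Integration against $R$ in the filtration $\mathbb G\vee\sigma(U)$ is a bounded linear map between the $L^2$ spaces. Hence $X^n(\tau^n)\to X(\tau)$ weakly, and $\mathbb EX(\tau)^2\le\overline V$.

For arbitrary $F$, let $\tau^\varepsilon$ correspond to $(1-\varepsilon)F$. Then $\tau^\varepsilon_v\ge\tau_v$ for all $v$, and $\tau^\varepsilon_v=\tau_{v/(1-\varepsilon)}$ for $v\le1-\varepsilon$. Therefore $(1-\varepsilon)V(\tau)\le V(\tau^\varepsilon)\le\overline V$. Let $\varepsilon\downarrow0$. ∎

## Appendix C. Proof of Theorem 2

*Step 1: test markets.* Take one stock with $\sigma=\sqrt\kappa$, $\theta=\sqrt{1-\kappa}$ and $\lambda=1$, so that $\Sigma=1$. Fix $\delta\in(0,T)$.

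Let $(\xi_t)_{\delta\le t\le T}$ be $\mathcal F_\delta$-measurable with $\xi_\delta=1$. Require $-\log\xi_t$ to be nondecreasing and Lipschitz in $t$, with a deterministic constant. Define

$$K(t)=\begin{cases}-\log L(t),&t\le\delta,\\ -\log L(\delta)-\log\xi_t,&t>\delta,\end{cases}\qquad b=\sqrt{K'} .$$

This market belongs to $\mathcal M_\kappa$.

Let $\mathbf Q$ be the Girsanov measure on $\mathcal F_\delta$ under which $W^{\mathbf Q}=W+2\sqrt\kappa\int b\,dt$ is a Brownian motion. It does not depend on $\xi$. Choose an $\mathcal F_\delta$-measurable $\zeta$ that is uniform on $(0,1)$ under $\mathbf Q$. Put

$$\mathsf M(\eta)=(\mathbb E^{\mathbf Q}\eta^\alpha)^{1/\alpha},$$

read as $\exp\mathbb E^{\mathbf Q}\log\eta$ when $\alpha=0$.

Let $\eta$ be $\mathcal F_\delta$-measurable and bounded between positive constants, and let $t\ge\delta$. We claim that

$$\min\mathbb E[\eta X(\delta)^2]=L(\delta)\mathsf M(\eta),\qquad\min\mathbb E[X(t)^2\mid\mathcal G_\delta]=\xi_tX(\delta)^2, \tag{C1}$$

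where the second minimum is over trading after $\delta$.

For the first identity, take

$$Y(s)=K(s)-K(\delta)+\alpha^{-1}\log\mathbb E^{\mathbf Q}[\eta^\alpha\mid\mathcal F_s],$$

with last term $\mathbb E^{\mathbf Q}[\log\eta\mid\mathcal F_s]$ if $\alpha=0$. Then

$$dY=\big(b^2-\tfrac\alpha2Z^2\big)ds+Z\,dW^{\mathbf Q}=f(s,Z)\,ds+Z\,dW,$$

and Lemma 1 applies. For the second identity, use $Y(s)=K(s)-K(t)$ and $Z=0$ on $[\delta,t]$.

Also $V(t)=L(t)$ for $t\le\delta$, because $b$ is deterministic there. By (C1), $V=L$ on all of $[0,T]$ provided that

$$\mathsf M(\xi_t)=L(t)/L(\delta)\qquad(t\ge\delta). \tag{C2}$$

Discarding the exits up to time $\delta$, we also obtain

$$V(\tau)\ge L(\delta)\,\mathsf M(\eta),\qquad\eta=\int_{(\delta,T]}\xi_t\,\mu(dt). \tag{C3}$$

If $\xi_t=L(t)/L(\delta)$, the feedback $-b$ is optimal at all dates. Then $V(\tau)=\int L\,d\mu$, which is the minimum.

*Step 2: the case $\alpha>0$.* Put $h(t)=(L(t)/L(\delta))^\alpha$ and

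$$\xi_t^\alpha=\exp\big(-g_n(t)e^{n\zeta}\big),$$

where $g_n(t)$ is determined by $\mathbb E^{\mathbf Q}\xi_t^\alpha=h(t)$. The map $g\mapsto\int_0^1\exp(-ge^{nu})\,du$ is a smooth bijection from $[0,\infty)$ to $(0,1]$ with negative derivative. Hence $g_n$ is nondecreasing and Lipschitz, and (C2) holds.

If $h(t)<1$, write $g_n(t)=e^{-ns_n}$. Since

$$\int_{\mathbb R}\big|\exp(-e^{nu})-1_{\{u<0\}}\big|\,du=C/n,$$

the variable $\xi_t^\alpha$ is within $C/n$ of $1_{\{\zeta<s_n\}}$ in $L^1(\mathbf Q)$. Comparing means shows that it is within $2C/n$ of $1_{\{\zeta<h(t)\}}$. This last statement is trivial if $h(t)=1$.

Consequently $\eta\to\mu\{t>\delta:h(t)>\zeta\}$ in $L^1(\mathbf Q)$ as $n\to\infty$. By (C3),

$$\sup V(\tau)^\alpha\ge\int_0^1\mu\{t>\delta:L(t)^\alpha>s\}^\alpha\,ds .$$

Letting $\delta\downarrow0$ and using (9) and (10) proves (i).

*Step 3: the case $\alpha\le0$.* Trading only until $t_0$ gives $V(\tau)\le L(t_0)$, with equality if $t_0=T$. Let $t_0<T$. We can choose $\delta>t_0$, arbitrarily close to $t_0$, at which $t\mapsto\mu[0,t]$ has a positive derivative.

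Put $\beta=-\alpha\in[0,1]$, $\rho(t)=L(\delta)/L(t)$ and $A=\{\zeta<w\}$, where $0<w<1$. Set $\xi_t=1$ off $A$. On $A$ set

$$\xi_t=\Big(\frac w{w+\rho(t)^\beta-1}\Big)^{1/\beta}\quad(\beta>0),\qquad\xi_t=\rho(t)^{-1/w}\quad(\beta=0).$$

Then (C2) holds. The variable $\eta$ equals $\mu(\delta,T]$ off $A$ and a constant $\eta_w\le1$ on $A$.

If $\beta>0$, monotone convergence gives, as $w\downarrow0$,

$$w^{-1/\beta}\eta_w\ge\int_{(\delta,T]}\big(w+C(t-\delta)\big)^{-1/\beta}\mu(dt)\to\infty .$$

The limit is infinite because $1/\beta\ge1$ and the derivative at $\delta$ is positive. Thus $w\eta_w^{-\beta}\to0$.

If $\beta=0$, then $\eta_w\ge e^{-C}\mu(\delta,\delta+w]\ge cw$ for small $w$. Thus $w\log\eta_w\to0$.

In both cases $\mathsf M(\eta)\to\mu(\delta,T]$. By (C3), $\sup V(\tau)\ge L(\delta)\mu(\delta,T]$. Letting $\delta\downarrow t_0$ proves (ii). ∎

## Appendix D. Proof of Theorem 3

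Put $c=e^{-y}$, $\ell(v)=V(\tau_v)\le1$ and $\ell_*(v)=\min(1,c/v)$. Then $\int_0^1\ell_*\,dv=c(1+y)=\int_0^1\ell\,dv$. By concavity,

$$v^{\alpha-1}(\ell^\alpha-\ell_*^\alpha)\le\alpha(v\ell_*)^{\alpha-1}(\ell-\ell_*)\le\alpha c^{\alpha-1}(\ell-\ell_*).$$

The second inequality is an equality for $v\ge c$. For $v<c$ it follows from $\ell\le\ell_*=1$. Integration gives

$$\overline V^{\,\alpha}\le\int_0^1\ell_*^\alpha\,d(v^\alpha)=c^\alpha(1+\alpha y),$$

and (12) follows from Theorem 1.

Sharpness is trivial for $y=0$. For $y>0$, let $\mu_\varepsilon$ have density $(1-\varepsilon)/T$ on $[0,T)$ and mass $\varepsilon$ at $T$. Put $L(t)=\min(1,c_\varepsilon T/t)$, where $c_\varepsilon\in(0,1)$ is the unique solution of

$$\int L\,d\mu_\varepsilon=(1-\varepsilon)c_\varepsilon(1-\log c_\varepsilon)+\varepsilon c_\varepsilon=c(1+y).$$

As $\varepsilon\downarrow0$, we have $c_\varepsilon\to c$ and $L(\tau_v)\to\ell_*(v)$. Theorem 2(i) gives the supremum for $\kappa<1/2$. Theorem 2(ii) with $t_0=0$ gives it for $\kappa\ge1/2$. ∎

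## Appendix E. Proof of Theorem 4

*(ii) implies (i).* For an independent $\tau$, put $m(s)=\mu\{t:V(t)^\alpha>s\}$. By (9), (10) and Hölder's inequality,

$$V(\tau)\le\Big(\int_0^1m^\alpha ds\Big)^{1/\alpha}\le\int_0^1m\,\psi'\,ds=\int\psi(V(t)^\alpha)\,\mu(dt). \tag{E1}$$

Fix dates $t_1,\dots,t_n$ and $\varepsilon>0$. The set

$$\{x\in\mathbb R^n:\text{ some admissible }\pi\text{ has }\mathbb EX(t_i)^2<x_i\text{ for all }i\}$$

is open, convex and upward closed. It contains the point $(\psi(V(t_i)^\alpha)+\varepsilon)_i$. Otherwise a separating hyperplane would give a probability on these dates that violates (E1).

The closed convex sets

$$\{\pi:\mathbb EX(t)^2\le\psi(V(t)^\alpha)+\varepsilon\},\qquad t\in[0,T],\ \varepsilon>0,$$

therefore have the finite intersection property. Those with $t=T$ are bounded by (A1), and hence weakly compact. So all of them have a common point.

*(i) implies (ii).* Let $m=\sum_ia_i1_{[0,s_i)}$, where $s_i\in(0,1)$ and $(a_i)$ is a finite probability vector. Take $L(t)=e^{-ct}$ with $c$ so large that $L(t_i)^\alpha=s_i$ for some $t_i\in(0,T]$. Put $\mu=\sum_ia_i\delta_{t_i}$. Then (i) and Theorem 2(i) give

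$$\Big(\int_0^1m^\alpha ds\Big)^{1/\alpha}\le\int_0^1m\,\psi'\,ds .$$

By homogeneity and monotone convergence, this holds for every nonnegative nonincreasing $m$.

Choose $m=\min(n,(\psi')^{-1/(1-\alpha)})$, so that $m\psi'\le m^\alpha$. The finite number $J=\int_0^1m^\alpha ds$ satisfies $J^{1/\alpha}\le J$, so $J\le1$. Letting $n\to\infty$ gives (ii).

*The logarithmic guarantee.* Take $\psi'(s)=Cs^{1/\alpha-1}(a-\log s)^q$ with $a=1+q\alpha/(1-\alpha)$. This function is nondecreasing, and $\psi(x^\alpha)$ is comparable to $Cx\log^q(e/x)$ on $(0,1]$. The integral in (ii) equals

$$C^{-\alpha/(1-\alpha)}\int_0^1(a-\log s)^{-q\alpha/(1-\alpha)}\,\frac{ds}s .$$

It is at most $1$ for some $C$ exactly when $q>(1-\alpha)/\alpha$. ∎

## Appendix F. Proof of Proposition 1

Rescale time so that $T=3$. Let $N$ be a Poisson process of rate $\lambda$, and put $\theta=\sqrt{\kappa/\lambda}$ and $\bar\sigma=\sqrt{1-\kappa}$. Let $A=\{N(1)=0\}$ and $b=\sqrt k\,1_A1_{(2,3]}$. Let $\mu$ have density $\varepsilon$ on $[1,2]$ and mass $1-\varepsilon$ at $3$.

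For the horizon $3$, use the feedback $-1/\theta$ on $[0,1]$ and $-b$ afterwards. The first jump in $[0,1]$ sends $X$ to $0$, so $X(1)=0$ off $A$. Also $\mathbb EX(1)^2=e^{\lambda/\kappa}$. Hence

$$V_I\le\varepsilon+e^{\lambda/\kappa-k}.$$

For any admissible portfolio, $X$ is a martingale on $[0,2]$, and $1_{A^c}X$ is a martingale on $[1,3]$. Therefore

$$\mathbb EX(\tau)^2\ge\mathbb E\big[(\varepsilon1_A+1_{A^c})X(1)^2\big].$$

Let $u$ solve $u'=-\lambda u(1-u)$ with $u(1)=\varepsilon$. Let $p=u$ before the first jump and $p=1$ from then on. Before that jump, the drift of $pX^2$ is

$$X^2\big(u'+\lambda(1-u)\big)+2X\pi\theta\lambda(1-u)+\pi^2\big(\kappa+(1-\kappa)u\big).$$

Its minimum over $\pi$ is

$$X^2\Big(u'+\frac{\lambda u(1-u)}{\kappa+(1-\kappa)u}\Big)\ge0 .$$

After the jump the drift is $\pi^2\ge0$. So $pX^2$ is a submartingale on $[0,1]$, and

$$V(\tau)\ge u(0)=\big(1+(\varepsilon^{-1}-1)e^{-\lambda}\big)^{-1}.$$

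Choose first $\lambda$ and then $k$ large. ∎

## Appendix G. Proof of Theorem 5

As before, $V$ is nonincreasing along stopping times and the lower bound in (9) is immediate. Assumption 3 makes $\{X(T):X\in\mathcal X\}$ bounded in probability, so $V_I\ge V(T)>0$.

*Step 1: finitely many exits.* We use the notation of Appendix B. For bounded $\mathcal G_{\varsigma_j}$-measurable $\xi\ge0$, put

$$\mathsf T_j\xi=\operatorname*{ess\,inf}_{X\in\mathcal X}\mathbb E\Big[\xi\Big(\frac{X(\varsigma_j)}{X(\varsigma_{j-1})}\Big)^{1-\gamma}\ \Big|\ \mathcal G_{\varsigma_{j-1}}\Big].$$

This operator is monotone and positively homogeneous, and $\mathsf T_j1\le1$.

At a stopping time, capital can be split among finitely many members of $\mathcal X$ with weights known at that time. So each essential infimum is a decreasing limit along a sequence of strategies. Mixing with a small amount of cash keeps each return bounded away from zero without changing the infima. Pasting these strategies gives the dynamic programming formula

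$$V(\tau)=p_1,\qquad p_j=\mathsf T_j(m_j+p_{j+1}),\qquad p_{n+1}=0 .$$

Likewise $V(\varsigma_k)=l^0_k$, where $l^j_k=\mathsf T_{j+1}\cdots\mathsf T_k1$. Note that $1=l^j_j\ge l^j_{j+1}\ge\dots\ge l^j_n$.

We claim that

$$\mathsf T_j\Big[\Big(\sum_k\xi_k^\alpha\Big)^{1/\alpha}\Big]\le\Big(\sum_k(\mathsf T_j\xi_k)^\alpha\Big)^{1/\alpha}. \tag{G1}$$

Take gross returns $r_k$ over this period for which $e_k=\varepsilon+\mathbb E[\xi_kr_k^{1-\gamma}\mid\mathcal G_{\varsigma_{j-1}}]$ is finite. Split the capital with weights $w_k=e_k^\alpha/\sum_ie_i^\alpha$. The function $(\eta,x)\mapsto\eta^\gamma x^{1-\gamma}$ is convex and homogeneous of degree one, hence subadditive. Thus

$$\Big(\sum_k\xi_k^\alpha\Big)^\gamma\Big(\sum_kw_kr_k\Big)^{1-\gamma}\le\sum_kw_k^{1-\gamma}\xi_kr_k^{1-\gamma}.$$

The conditional expectation of the right side is at most $(\sum_ke_k^\alpha)^\gamma$. Passing along minimizing sequences and letting $\varepsilon\downarrow0$ proves (G1).

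If $p_{j+1}\le\Phi_{j+1}(l^j)$, then (B1) and (G1) give

$$p_j\le\mathsf T_j\Phi_j(l^j)\le\Phi_j(l^{j-1}).$$

Backward induction yields $V(\tau)\le\Phi_1(l^0)=\overline V$.

*Step 2: general exit times.* Take $\tau^n$ as in Appendix B, so that $V(\tau^n)\le\overline V$. Put $r_n=H(\tau^n)/H(\tau)$. By right-continuity, $r_n\to1$ almost surely.

The function $u(x)=(\varepsilon+x)^{1-\gamma}$ is convex and decreasing. Both $u(x)$ and $xu'(x)$ are bounded, so

$$|u(rx)-u(x)|\le C_\varepsilon\min(1,|\log r|).$$

Given $U$, optional sampling of $HX$ and Jensen's inequality show that every $X\in\mathcal X$ satisfies

$$\mathbb Eu(X(\tau))\le\mathbb Eu(r_nX(\tau^n))\le\mathbb EX(\tau^n)^{1-\gamma}+C_\varepsilon\,\mathbb E\min(1,|\log r_n|).$$

The last term does not depend on $X$ and tends to $0$. Since $(\varepsilon+X)/(1+\varepsilon)\in\mathcal X$, we obtain $V(\tau)\le(1+\varepsilon)^{\gamma-1}\overline V$. Letting $\varepsilon\downarrow0$ proves (9), and Appendix D then gives (12).

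*Step 3: sharpness.* Take $dR=b\,dt+dW$ in the filtration of $W$, with $(1-\alpha)b^2/2=K'$ and $K$ as in Appendix C. Let $H=\mathcal E(-\int b\,dW)$. By Hölder's inequality and $\mathbb E[H(\delta)X(\delta)]\le1$,

$$\mathbb E[\eta X(\delta)^{1-\gamma}]\ge\big(\mathbb E[\eta^\alpha H(\delta)^{1-\alpha}]\big)^\gamma .$$

Equality holds for the replicable claim proportional to $(\eta/H(\delta))^\alpha$. Moreover,

$$H^{1-\alpha}=e^{-\alpha K}\,\mathcal E\Big(-(1-\alpha)\int b\,dW\Big).$$

Define $\mathbf Q$ on $\mathcal F_\delta$ by this last stochastic exponential. Then the first identity in (C1) holds with $X^{1-\gamma}$ in place of $X^2$. The same calculation on $[\delta,t]$, conditional on $\mathcal F_\delta$, gives the second.

For deterministic $b$, the proportion $b/\gamma$ is optimal at all dates and attains the lower bound in (9). Step 2 of Appendix C and the construction in Appendix D now apply unchanged. ∎
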